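\documentclass[3p,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\biboptions{round}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\one}{\mathbf 1}
\newcommand{\fl}{\mathrm{fl}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\mj}[1]{\langle #1\rangle}
\newcommand{\tp}{^{\mathsf T}}

\begin{document}
\begin{frontmatter}

\title{Precision Lower Bounds for FFT-Based Inversion of Matrix Convolutions, with Polynomial Error Bounds for Markov Renewal Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the floating-point precision needed to compute $N=2^n$ coefficients of the convolutional inverse of an $s\times s$ matrix sequence with condition number at most $\kappa$. The algorithms are the Newton and Gauss--Jordan procedures of Kordalis and Trevezas, with the Newton update $B(2I-AB)$ recomputing all coefficients. They are run in binary arithmetic with a radix-two fast Fourier transform (FFT) satisfying the usual error bounds. For fixed $s\geq2$, as $n\to\infty$ and $\log\kappa/\log n\to\infty$, the worst-case precision required by Newton inversion lies between $(1-1/s-o(1))\,n\log_2\kappa$ and $(1+o(1))\,n\log_2\kappa$ bits. The lower bound holds for the rounding errors actually committed by every such implementation on explicit real inputs. Gauss--Jordan elimination requires $\Omega(N)$ bits on $2\times2$ inputs of bounded condition number, whichever pivots are chosen. Markov renewal kernels escape both bounds: for fixed $s$, $\mathcal O(\log N)$ bits suffice for Newton inversion and for elimination with diagonal pivots. For general inputs, repeating each Newton step once reduces the requirement to $\mathcal O(\log(N\kappa))$ bits.
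\end{abstract}

\end{frontmatter}

\section{Introduction}

The transition probabilities and first-entrance laws of a finite semi-Markov chain are obtained by inverting a matrix sequence with respect to convolution \citep{Cinlar1975}. \citet{KT2026} compute this inverse in quasi-linear time, either by Newton iteration or by Gauss--Jordan elimination over truncated series, using FFT multiplication in both cases. Their algorithms apply to every sequence with a nonsingular zero-order coefficient. They bound the rounding error of one FFT product a priori, and they certify a computed inverse a posteriori through its residual.

This leaves open whether the a priori bound extends from one product to the whole inversion. The natural extension would bound the relative error by the unit roundoff times a polynomial in the horizon $N$ and the condition number $\kappa$. We show that no such bound holds for either algorithm on general inputs. We also show that it does hold for Markov renewal kernels, provided that elimination uses diagonal pivots.

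Newton inversion of power series goes back to \citet{Sieveking1972} and \citet{Kung1974}, and \citet{CommengesMonsion1984} gave a related FFT method for triangular Toeplitz matrices. \citet{NavarreteViswanath2016} proved that the quadratic-time scalar recursion is numerically stable. \citet{PanTsigaridas2014} bounded the precision of a doubling recursion in terms of the size of the coefficients. The work of \citet{Hoeven2008} and \citet{Bui2026} addresses the different loss caused by badly scaled coefficients in a single product.

The closest error analyses concern triangular matrices. \citet{DDH2007} showed that recursive block inversion is logarithmically stable, which means that its error bound may contain $\kappa$ to a polylogarithmic power of the dimension. \citet{Sobczyk2026} use this bound, and iterative refinement, in low-precision triangular inversion. \citet{Higham1995} compared several parallel triangular solvers and noted the favourable behaviour of M-matrices. Our upper bounds follow these ideas. The main contribution is the lower bound: we know of no earlier proof that an FFT-based doubling iteration actually incurs a factor $\kappa^{\Omega(\log N)}$. Table~\ref{tab:comparison} locates the results.

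\begin{table}[ht]
\centering\small
\begin{tabularx}{\textwidth}{@{}XXX@{}}
\toprule
Source & Available result & Result obtained here\\
\midrule
\citet{KT2026} & Error of one FFT product; residual certificates & Worst-case error growth of the two complete inversions\\
\citet{NavarreteViswanath2016} & Stability of the scalar recursion & Superpolynomial error growth of scalar FFT--Newton inversion\\
\citet{DDH2007}; \citet{Sobczyk2026} & Logarithmic-stability upper bounds for block recursion & A lower bound of this form for FFT--Newton inversion, $s\geq2$\\
\citet{Higham1995} & Favourable bounds for triangular M-matrices & Polynomial bounds for Markov renewal kernels under FFT errors\\
\bottomrule
\end{tabularx}
\caption{Earlier error analyses and the present results.}
\label{tab:comparison}
\end{table}

A lower bound in actual arithmetic has to exclude cancellation between rounding errors. We do this in two stages. A large coefficient in the discarded half of an FFT product forces one retained coefficient onto a coarse grid, which produces an error of known size. A lacunary input then multiplies this error by nearly $\kappa^{1-1/s}$ at every doubling, so quickly that later rounding errors cannot cancel it.

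Section~\ref{sec:model} fixes the arithmetic and derives the error recurrence. Sections~\ref{sec:newton} and~\ref{sec:gj} treat the two algorithms on general inputs, and Section~\ref{sec:markov} treats Markov renewal kernels. The longer proofs are in the appendices.

\section{Inversion in floating-point arithmetic}\label{sec:model}

Let $N=2^n$, and let $m$ always denote a power of two. We identify a matrix sequence with its generating series, so that convolution is written as a product and $I$ is the identity sequence. The truncation of $Y$ to degrees below $m$ is $[Y]_m$. For a polynomial $Y$ with complex $s\times s$ coefficients, set
\[
\|Y\|:=\sum_k\|Y(k)\|_2,\qquad \mj Y:=\sum_k|Y(k)|.
\]
Absolute values and inequalities are taken entrywise and coefficientwise. Thus $\mj Y$ is a nonnegative matrix and $\mj{YY'}\leq\mj Y\mj{Y'}$. We write $e_1,\ldots,e_s$ for the unit vectors and $\one$ for their sum.

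An input is a polynomial $A$ of degree below $N$, with floating-point entries and nonsingular $A(0)$. For a computed inverse $\widetilde\psi$, define
\[
\psi:=[A^{-1}]_N,\qquad
\kappa(A):=\|A\|\,\|\psi\|,\qquad
\err:=\|\widetilde\psi-\psi\|/\|\psi\|.
\]

\subsection{Algorithm and arithmetic}

We use the Newton iteration of \citet[Appendix~D]{KT2026}. Starting from $B_1\approx A(0)^{-1}$, it computes, for $m=1,2,4,\ldots,N/2$,
\begin{equation}\label{eq:newton}
Z_m=B_m\circledast\fl\bigl(2I-\bigl[[A]_{2m}\circledast B_m\bigr]_{2m}\bigr),
\qquad B_{2m}=[Z_m]_{2m},
\end{equation}
and returns $B_N$. Here $\circledast$ is the computed product with zero padding to length $L=4m$. An \emph{implementation} provides, for every precision $p$, routines with the following properties, where $u=2^{-p}$ and $c_0$ does not depend on $p$ or $L$.

\begin{itemize}
\item[(F1)] Real and imaginary parts are binary floating-point numbers with $p$ significant bits. Sums are rounded to nearest, and there is no overflow or underflow.
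\item[(F2)] Transforms act entry by entry, with relative Euclidean error at most $c_0u\log_2L$. Frequency-domain matrix products satisfy $|\fl(MM')-MM'|\leq c_0u|M||M'|$. The starting value satisfies $|B_1-A(0)^{-1}|\leq c_0u|A(0)^{-1}|$.
\item[(F3)] The real parts of outputs $0$ and $L/2$ of an inverse transform are $\fl(y+y')$ and $\fl(y-y')$, for the same two floating-point numbers $y,y'$.
\end{itemize}

The first two bounds in (F2) hold for the radix-two FFT with accurate weights and for conventional matrix multiplication \citep[Chapters~3 and~24]{Higham2002}. The third says that the iteration starts as accurately as the format permits, up to a constant. Property (F3) describes the last butterfly of the radix-two FFT, with decimation in time or in frequency; the exact scaling by $1/L$ is included in $y,y'$. Discarding imaginary parts for real data affects none of the arguments.

From now on $c,C,c_1,C_1,\ldots$ are positive constants depending only on $s$ and $c_0$, and the unnumbered ones may change between occurrences. The \emph{required precision} of an algorithm on a class of inputs is the least $p_0$ such that $\err\leq1/10$ for every $p\geq p_0$ and every input in the class.

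\subsection{Propagated and forced errors}

The error of one step has the following entrywise form.

\begin{lemma}\label{lem:step}
If $um^2\leq c$ and $B_m$ has degree below $2m$, then $Z_m=B_m[2I-AB_m]_{2m}+F_m$, where
\begin{equation}\label{eq:F}
\mj{F_m}\leq Cum^2\bigl(\mj{B_m}+\mj{B_m}\mj{[A]_{2m}}\mj{B_m}\bigr).
\end{equation}
\end{lemma}

Let $E_m=B_m-[\psi]_m$ be the current error, and let $T_m=[\psi]_{2m}-[\psi]_m$ be the next block of the inverse. Modulo $x^{2m}$ we have $B(2I-AB)=\psi-(B-\psi)A(B-\psi)$, $B_m-\psi=E_m-T_m$ and $T_mAT_m=0$. Therefore
\begin{equation}\label{eq:rec}
E_{2m}=\cL_mE_m+S_m,\quad
\cL_mE:=[EAT_m+T_mAE]_{2m},\quad
S_m:=[F_m-E_mAE_m]_{2m}.
\end{equation}
The block $T_m$ need not be small, so the step does not simply square the rounding error. Write $\cP_{m',m}=\cL_{m'/2}\cdots\cL_{2m}\cL_m$, with $\cP_{m,m}$ the identity. Summing over powers of two $l$, we obtain
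\begin{equation}\label{eq:duhamel}
E_{m'}=\cP_{m',m}E_m+\sum_{m\leq l<m'}\cP_{m',2l}S_l.
\end{equation}

The lower bounds start from an elementary property of binary addition and its consequence for the last butterfly.

\begin{lemma}\label{lem:grid}
Let $\Lambda$ be a power of two.
\begin{itemize}
\item[(a)] If $y,y'$ are floating-point numbers and $\max(|y|,|y'|)\geq\Lambda$, then $\fl(y\pm y')\in u\Lambda\mathbb Z$.
\item[(b)] Suppose that $u\Lambda\leq1$ and $\psi(0)_{11}=1/\lambda$, where $\lambda=1+u\Lambda/2$. If $|\operatorname{Re}Z_m(2m)_{11}|>2\Lambda$, then $\lambda|E_{2m}(0)_{11}|\geq u\Lambda/2$.
\end{itemize}
\end{lemma}

Both lemmas are proved in \ref{app:fp}.

\section{Newton inversion}\label{sec:newton}

We begin with an upper bound of the logarithmic-stability type of \citet{DDH2007}.

\begin{proposition}\label{prop:upper}
Let $s\geq1$, $\kappa=\kappa(A)$ and $\theta=CuN^2\kappa\,(1+2\kappa/n)^n$. If $\kappa\theta\leq1$, then iteration \eqref{eq:newton} satisfies $\err\leq\theta$.
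\end{proposition}

\begin{proof}
Put $\varepsilon_m=\|E_m\|/\|\psi\|$ and $\kappa_m=\|A\|\|T_m\|$, so that $\sum_m\kappa_m\leq\kappa$. As long as $\kappa\varepsilon_m\leq1$, we have $\|B_m\|\leq2\|\psi\|$, and \eqref{eq:F}--\eqref{eq:rec} give
\[
\varepsilon_{2m}\leq(1+2\kappa_m)\varepsilon_m+Cum^2\kappa.
\]
Also $\varepsilon_1\leq Cu$, and $\prod_m(1+2\kappa_m)\leq(1+2\kappa/n)^n$ by the arithmetic--geometric mean inequality. Induction gives $\varepsilon_m\leq\theta$ for every $m\leq N$.
\end{proof}

Our main result shows that the growth in this bound occurs.

\begin{theorem}\label{thm:lower}
Let $s\geq2$ and $n\geq4$. Let $G\geq C_1n^8$ be a power of two, and suppose that
\begin{equation}\label{eq:range}
u\leq c_1n^{-7}(2G)^{2-n}.
\end{equation}
There is a real input $A$, depending only on $s,n,G$ and $p$, with $\kappa(A)\leq C(nG)^{s/(s-1)}$, on which every implementation of \eqref{eq:newton} satisfying \textup{(F1)--(F3)} has
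\begin{equation}\label{eq:lower}
\err\geq cu\,(2G)^{n-1}/n.
\end{equation}
At the smallest precision allowed by \eqref{eq:range}, $\err\geq1$.
\end{theorem}

For $s=2$ the input is, up to a scalar factor and a diagonal similarity, the first of the matrices
\[
\begin{pmatrix}1&-x\\-X&1+xX\end{pmatrix},\qquad
\begin{pmatrix}1+xX&x\\X&1\end{pmatrix},\qquad
X=G\sum_{j=1}^nx^{2^j-1},
\]
and the second matrix is its inverse. The $(1,1)$ entry of the inverse has the coefficient $G$ at every degree $2,4,8,\ldots$. These coefficients add in the condition number, whereas they multiply in the error. \ref{app:newton} contains the proof.

The two bounds determine the order of the required precision.

\begin{corollary}\label{cor:precision}
Let $s\geq2$, $n\geq4$ and $\kappa\geq Cn^{18}$. Under \textup{(F1)--(F3)}, the required precision $p_{\mathrm{New}}$ of \eqref{eq:newton} on inputs with $\kappa(A)\leq\kappa$ satisfies
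\[
(n-2)\log_2\bigl(c\kappa^{1-1/s}/n\bigr)\leq p_{\mathrm{New}}\leq(n+2)\log_2(C\kappa).
\]
\end{corollary}

\begin{proof}
The upper bound follows from Proposition~\ref{prop:upper}. For the lower bound, take the largest power of two $G$ for which the bound on $\kappa(A)$ in Theorem~\ref{thm:lower} is at most $\kappa$. Then $G\geq c\kappa^{1-1/s}/n\geq C_1n^8$. The algorithm fails at the smallest precision allowed by \eqref{eq:range}, and this precision is at least $(n-2)\log_2(2G)$.
\end{proof}

For example, $\kappa=N$ requires between $(1-1/s-o(1))n^2$ and $(1+o(1))n^2$ bits. The leading constant $1$ is therefore the best one that is valid in all dimensions.

Superpolynomial growth also occurs for a familiar scalar input, when the precision is large enough.

\begin{proposition}\label{prop:scalar}
Let $s=1$ and assume \textup{(F1)--(F3)}. For every sufficiently large $n$ and every $p$ that is sufficiently large in terms of $n$, there is $\lambda\in(1,2)$ such that $A=\lambda(1-x)^6$ is a floating-point input with $\kappa(A)\leq N^6$ and
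\[
\err\geq uN^{(\log_2N)/3}.
\]
\end{proposition}

The loss comes from the iteration and can be removed by ordinary iterative refinement \citep{Higham2002}, at twice the number of FFT products.

\begin{proposition}\label{prop:refine}
After each step of \eqref{eq:newton}, apply the same update to $B_{2m}$ once more, again modulo $x^{2m}$. If $uN^2\kappa(A)^4\leq c$, the resulting algorithm has $\err\leq CuN^2\kappa(A)$.
\end{proposition}

These two propositions are also proved in \ref{app:newton}.

\section{Gauss--Jordan elimination}\label{sec:gj}

The second algorithm of \citet{KT2026} reduces $[A\mid I]$ modulo $x^N$. It inverts a pivot by the scalar iteration \eqref{eq:newton}, multiplies the pivot row by the result, and subtracts truncated FFT multiples of this row from the other rows. A pivot with a zero inside the unit disc has an exponentially growing inverse. The next theorem shows that every available pivot can have this defect, and that the resulting error is unavoidable.

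\begin{theorem}\label{thm:gj}
Let $s=2$, $N\geq16$ and $uN^3\leq c$, and let $K\geq8$ be a power of two. There is a real input with $\kappa(A)\leq200K^2$ on which, under \textup{(F1)} and \textup{(F2)}, elimination either breaks down or returns
\[
\err\geq\min\Bigl\{\frac15,\ \frac{u}{480}\Bigl(\frac K3\Bigr)^{N-2}\Bigr\},
\]
whichever of the four entries is the first pivot. For large $N$, the required precision on this class is consequently at least $(N-2)\log_2(K/3)-7$.
\end{theorem}

Taking $K=8$ gives a linear lower bound at a fixed condition number. See \ref{app:gj} for the proof.

\section{Markov renewal kernels}\label{sec:markov}

Consider inputs $A=I-q$ with
\begin{equation}\label{eq:kernel}
q\geq0,\qquad q(0)\one\leq\tfrac34\one,\qquad
\sum_kq(k)\one\leq\Bigl(1+\frac1{16N}\Bigr)\one.
\end{equation}
This class contains the discrete semi-Markov kernels and their first-entrance blocks. It also contains both discretized continuous-time kernels of \citet{KT2026}, since their mean-value kernel has zero-order row sums at most $1/2$. The slack in \eqref{eq:kernel} leaves room for rounding the kernel.

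The condition number in this class can be of order $N$, for which general inputs require order $n^2$ bits. Positivity reduces this to order $n$.

\begin{theorem}\label{thm:markov}
Assume \textup{(F1)}, \textup{(F2)} and \eqref{eq:kernel}.
\begin{itemize}
\item[(a)] If $uN^8\leq c$, iteration \eqref{eq:newton} has $\err\leq CuN^6$.
\item[(b)] There is an exponent $a=a(s)$ such that, if $uN^a\leq c$, Gauss--Jordan elimination with diagonal pivots has $\err\leq CuN^a$.
\end{itemize}
\end{theorem}

The reason is that $[AT_m]_{2m}$ and $[T_mA]_{2m}$ are nonnegative, and multiplying $\psi$ by them only selects a block of $\psi$. In a gauge adapted to $\psi$, each operator $\cL_m$ therefore has norm at most two. The details are in \ref{app:markov}.

\section{Discussion}

The a priori estimate for one FFT product cannot be extended to a polynomial estimate for either inversion algorithm on its full domain. This contradicts no statement of \citet{KT2026}, whose experiments use Markov renewal kernels. It shows that positivity, refinement or a residual check has a real role in securing accuracy.

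Three limitations remain. First, for fixed $s\geq2$ we have not closed the gap between the leading constants $1-1/s$ and $1$, and the scalar result holds only for sufficiently large precision. Second, Lemma~\ref{lem:grid}(b) uses the recomputation of the constant coefficient in \eqref{eq:newton}. We claim no lower bound for the form $B+B(I-AB)$, although it has the same operators $\cL_m$, or for variants that keep the old coefficients, including block triangular recursion. Third, the exponents in Theorem~\ref{thm:markov} are not optimized, and they do not certify double precision at long horizons.

\appendix

\section{Floating-point estimates}\label{app:fp}

We start with Lemma~\ref{lem:step}, adapting the argument of \citet[Appendix~B]{KT2026} to individual entries.

\begin{proof}
Let $\sigma=c_0u\log_2L$. The transform of a scalar sequence $f$ is bounded at each frequency by $\|f\|_1$. By Parseval's identity, its computed value is in error by at most $\sigma\sqrt L\,\|f\|_1$. Assume $uL^2\leq c$. In a product $Y\circledast Y'$, each computed frequency-domain product is then bounded by $C\mj Y\mj{Y'}$ and has error at most $C\sigma\sqrt L\,\mj Y\mj{Y'}$.

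The exact inverse transform maps a vector of maximum norm $\tau$ to a vector of Euclidean norm at most $\tau$. Adding the error of the computed inverse transform and passing to the $\ell^1$ norm gives
\begin{equation}\label{eq:product}
\mj{Y\circledast Y'-YY'}\leq C\sigma L\mj Y\mj{Y'}\leq CuL^2\mj Y\mj{Y'}.
\end{equation}
Put $H=I+\mj{[A]_{2m}}\mj{B_m}$. By \eqref{eq:product}, the second factor in \eqref{eq:newton} is $W=[2I-AB_m]_{2m}+\xi$, with $\mj\xi\leq Cum^2H$ and $\mj W\leq CH$. Since $F_m=B_m\xi+(B_m\circledast W-B_mW)$, another use of \eqref{eq:product} gives \eqref{eq:F}.
\end{proof}

We turn to Lemma~\ref{lem:grid}.

\begin{proof}
Every floating-point number of modulus at least $\Lambda/2$ lies in $u\Lambda\mathbb Z$. This proves (a) when $|y\pm y'|\geq\Lambda/2$. Otherwise both operands have modulus above $\Lambda/2$. Their sum or difference is then a multiple of $u\Lambda$ of modulus below $\Lambda/2$, and it is exactly representable.

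For (b), take $y,y'$ from (F3), where $L/2=2m$. Since $|\fl(y-y')|>2\Lambda$, one of them has modulus at least $\Lambda$. By (a), $\operatorname{Re}B_{2m}(0)_{11}\in u\Lambda\mathbb Z$. The point of this grid nearest to $1/\lambda$ is $1$, at distance $u\Lambda/(2\lambda)$.
\end{proof}

\section{Error bounds for Newton inversion}\label{app:newton}

The proof of Theorem~\ref{thm:lower} has five steps. The constant $c_1$ is chosen small first, and $C_1$ is then chosen large.

\begin{proof}
Condition \eqref{eq:range} implies $uN^2\leq16c_1$ and $uG^2\leq c_1$. In particular, Lemma~\ref{lem:step} applies at every step.

\emph{Step 1: the input.} Put $X=G\sum_{j=1}^nx^{2^j-1}$, $v=\one-e_1$ and $J=\sum_{i=2}^{s-1}e_ie_{i+1}\tp$. Define
\begin{align*}
\cA&=(I-Xe_se_1\tp)(I-J-xe_1e_2\tp)\\
&=I-J-xe_1e_2\tp-Xe_se_1\tp+xXe_se_2\tp.
\end{align*}
The inverse of the second factor is $\Phi=(I-J)^{-1}+xe_1v\tp$, and $\Phi e_s=v+xe_1$. Hence
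\begin{equation}\label{eq:Psi}
\Psi:=\cA^{-1}=\Phi(I+Xe_se_1\tp)=\Phi+X(v+xe_1)e_1\tp.
\end{equation}
Let $K$ be the least power of two with $K^{s-1}\geq nG$, and set
\[
D=\operatorname{diag}(K^{s-1},\ldots,K,1),\qquad
\lambda=1+uG^2/8,\qquad A=\lambda[D\cA D^{-1}]_N.
\]
Every nonzero coefficient of an entry of $A$ is $\pm\lambda$ times a power of two, so $A$ is a floating-point input.

Conjugation by $D$ multiplies entry $(i,j)$ by $K^{j-i}$. After conjugation, the factors $I\pm Xe_se_1\tp$ have norm at most $2$, the factor $I-J-xe_1e_2\tp$ has norm at most $1+2K$, and $\Phi$ has norm at most $CK^{s-1}$. Therefore
\begin{equation}\label{eq:sizes}
\|\psi\|\leq CK^{s-1}\leq CnG,\qquad
\kappa(A)\leq CK^s\leq C(nG)^{s/(s-1)}.
\end{equation}

For the analysis, replace each of $B_m,Z_m,E_m,T_m,F_m,S_m$ by its image under $Y\mapsto\lambda D^{-1}YD$. The bound on $B_1$ in (F2) and relations \eqref{eq:F}--\eqref{eq:duhamel} then hold with $\cA,\Psi$ in place of $A,\psi$. This substitution multiplies $(1,1)$ entries by $\lambda\leq3/2$.

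\emph{Step 2: a weighted norm.} Let $w=(1,G^{-1},\ldots,G^{-1})\tp$, and let $\|Y\|_*$ be the least $y$ such that $\mj Y\leq y\one w\tp$. The formulae above give $\|\Psi\|_*\leq2nG$ and $w\tp\mj\cA\one\leq Cn$. Consequently
\begin{equation}\label{eq:bilinear}
\mj Y\mj\cA\mj{Y'}\leq Cn\|Y\|_*\|Y'\|_*\,\one w\tp.
\end{equation}
The factor $n$ can be omitted when $\cA$ is replaced by $[\cA]_4$.

\emph{Step 3: the forced error.} The entries of $B_1$ are $\mathcal O(1)$ and those of $E_1$ are $\mathcal O(u)$. The first rows of both matrices vanish outside the first column. The only large entry of $[\cA]_2$ is the $(s,1)$ entry $-Gx$. Also $T_1=x(e_1v\tp+Gve_1\tp)$ and $e_1\tp\cA(0)=e_1\tp$. Thus, in \eqref{eq:F} and \eqref{eq:rec} with $m=1$, the factor $G$ occurs at most once and only in the first column. It follows that $\|E_2\|_*\leq CuG$.

For $2\leq m\leq N/2$, formula \eqref{eq:Psi} gives
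\begin{equation}\label{eq:T}
T_m=Gx^me_1e_1\tp+Gx^{2m-1}ve_1\tp.
\end{equation}
Since $\|B_2\|_*+\|T_2\|_*\leq CG$, the version of \eqref{eq:bilinear} for $[\cA]_4$ yields
\begin{equation}\label{eq:E4}
\|F_2\|_*+\|E_4\|_*\leq CuG^2.
\end{equation}
The same estimate shows that $\|Z_2-Z^\circ\|_*\leq CuG^2\leq1$, where
\[
Z^\circ=[\Psi]_2\,[2I-\cA[\Psi]_2]_4=[\Psi]_2\,(I+[\cA T_2]_4).
\]
We have $\cA(1)e_1=-Ge_s$, $\cA(0)v=e_s$ and $e_1\tp\Psi(1)=v\tp$. Hence
\[
(\cA T_2)(3)=(G-G^2)e_se_1\tp,\qquad
Z^\circ(4)_{11}=\bigl(\Psi(1)(\cA T_2)(3)\bigr)_{11}=G-G^2.
\]
The real part of the corresponding stored coefficient has modulus at least $(G^2-G-1)/\lambda>G^2/2$. Lemma~\ref{lem:grid}(b), with $\Lambda=G^2/4$, gives in the present variables
\begin{equation}\label{eq:seed}
|E_4(0)_{11}|\geq uG^2/8.
\end{equation}

\emph{Step 4: linear propagation.} Define
\[
PE=e_1e_1\tp\cA E=e_1(e_1\tp-xe_2\tp)E,\qquad
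QE=E\cA e_1e_1\tp=E(e_1-Xe_s)e_1\tp.
\]
These operators commute, and they are idempotent because $\cA_{11}=1$. Their norms with respect to $\|\cdot\|_*$ are at most $2$ and $n+1$. For $r\geq1$, the power $(P+Q)^r=P+Q+(2^r-2)PQ$ therefore has norm at most $Cn2^r$.

By \eqref{eq:T}, for $m\geq2$,
\[
\cL_mE=G[x^m(P+Q)E]_{2m}+Gx^{2m-1}\bigl(E(0)e_se_1\tp+ve_1\tp E(0)\bigr).
\]
Thus $\|\cL_m\|_*\leq CnG$. The image $\cL_mE$ has zero constant coefficient, so the second term is absent at all subsequent steps. For $m'=2^rm$ with $r\geq1$, this gives
\begin{equation}\label{eq:prop}
\cP_{m',m}E=G^{r-1}\bigl[x^{m'-2m}(P+Q)^{r-1}\cL_mE\bigr]_{m'},
\qquad \|\cP_{m',m}\|_*\leq Cn^2(2G)^r.
\end{equation}
On a coefficient of lowest degree, $P$ and $Q$ act as left and right multiplication by $e_1e_1\tp$. In particular,
\begin{equation}\label{eq:tracked}
(\cP_{N,4}E_4)(N-4)_{11}=(2G)^{n-2}E_4(0)_{11}.
\end{equation}

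\emph{Step 5: later errors.} Put $Y_j=uG^2(2G)^{j-2}$. By \eqref{eq:range}, $Y_{n-1}\leq c_1Gn^{-7}$. By \eqref{eq:E4} and \eqref{eq:prop}, there is $C_2\geq1$ with $\|\cP_{2^j,4}E_4\|_*\leq C_2n^2Y_j$. We show by induction that
\begin{equation}\label{eq:induction}
\|E_{2^j}\|_*\leq2C_2n^2Y_j,\qquad 2\leq j\leq n.
\end{equation}
The case $j=2$ is immediate. Suppose that \eqref{eq:induction} holds for $j<k$, where $k\leq n$. For these $j$, we have $\|E_{2^j}\|_*\leq G$ when $c_1$ is small, and hence $\|B_{2^j}\|_*\leq3nG$. Equations \eqref{eq:F} and \eqref{eq:bilinear} give
\[
\|S_{2^j}\|_*\leq C\bigl(u4^jn^3G^2+n^5Y_j^2\bigr).
\]
Using \eqref{eq:prop}, we find
\begin{align}
\sum_{j=2}^{k-1}\|\cP_{2^k,2^{j+1}}S_{2^j}\|_*
&\leq Cn^2Y_k\sum_{j=2}^{k-1}\Bigl(\frac{4^jn^3}{(2G)^{j-1}}+\frac{n^5Y_j}{2G}\Bigr)\notag\\
&\leq C\Bigl(\frac{n^5}{G}+c_1\Bigr)Y_k\leq\frac{Y_k}{16},\label{eq:later}
\end{align}
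for $c_1$ small and $C_1$ large. With \eqref{eq:duhamel}, this proves \eqref{eq:induction} for $j=k$.

Now combine \eqref{eq:duhamel}, \eqref{eq:seed}, \eqref{eq:tracked} and \eqref{eq:later} with $k=n$. The result is
\[
|E_N(N-4)_{11}|\geq Y_n/8-Y_n/16=Y_n/16.
\]
Returning to the original variables and using \eqref{eq:sizes} gives $\err\geq cY_n/(nG)$, which is \eqref{eq:lower}. At the smallest admissible precision, $u$ exceeds half the right-hand side of \eqref{eq:range}. Then $\err\geq cc_1G/n^8\geq1$ when $C_1$ is large.
\end{proof}

The same method gives Proposition~\ref{prop:scalar}.

\begin{proof}
Multiply the iterates and errors by $\lambda$, so that the analysis concerns $\cA=(1-x)^6$ and its inverse $\Psi(k)=\binom{k+5}5$. For large $N$, $\kappa(A)=64\binom{N+5}6\leq N^6$.

The polynomial $\rho_m=1-\cA[\Psi]_m=\cA(\Psi-[\Psi]_m)$ is supported in degrees $m,\ldots,m+5$. For large $m$, each of its coefficients has modulus at most $64\Psi(m+5)\leq128\Psi(m)$. Therefore
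\[
\cL_mE=2[\rho_mE]_{2m},\qquad \rho_m(m)=\Psi(m),\qquad
\|\rho_m\|\leq2^{10}\Psi(m).
\]
Let $k=\lfloor n/12\rfloor$ and $\mu=2^{n-k-1}$. Choose a power of two $\Lambda\in[\Psi(\mu)^2/16,\Psi(\mu)^2/8]$ and put $\lambda=1+u\Lambda/2$. For large $n$ and small $u$, all coefficients of $A$ are multiples of $32u$ with modulus below $32$, so they are representable.

Fix $n$ and let $u\to0$. The proof of Proposition~\ref{prop:upper} gives $E_m=\mathcal O_n(u)$. Hence $Z_\mu$ tends to $[\Psi]_\mu(1+\rho_\mu)=\Psi(1-\rho_\mu^2)$. The coefficient of degree $2\mu$ in this limit is $\Psi(2\mu)-\Psi(\mu)^2$, of modulus at least $\Psi(\mu)^2/2$. Lemma~\ref{lem:grid}(b) gives $|E_{2\mu}(0)|\geq cu\mu^{10}$.

Let $W=\prod_{2\mu\leq m<N}2\Psi(m)$, a product of $k$ factors. The coefficient of degree $N-2\mu$ in $\cP_{N,2\mu}E_{2\mu}$ is $WE_{2\mu}(0)$. By \eqref{eq:F}, $\|S_m\|\leq Cum^{14}+\mathcal O_n(u^2)$. Up to $\mathcal O_n(u^2)$, the remaining terms of \eqref{eq:duhamel} thus have norm at most
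\[
Cu\,2^{10k}W\sum_{i\geq0}\frac{(2^{i+1}\mu)^{14}}{(2\Psi(2\mu))^{i+1}}
\leq Cu\,2^{10k}W\mu^9.
\]
Since $2^{10k}/\mu\leq2^{1-n/12}$, they cannot cancel the first term for large $n$ and small $u$. Hence $\err\geq cuW/N^6$. Finally, $\log_2W\geq(55/144-o(1))n^2$, and $55/144>1/3$.
\end{proof}

It remains to verify Proposition~\ref{prop:refine}.

\begin{proof}
Write $\kappa=\kappa(A)$ and $\theta=CuN^2\kappa$. By Lemma~\ref{lem:step}, $\theta$ bounds $\|F\|/\|\psi\|$ in any update applied to an iterate with error at most $\|\psi\|$. The hypothesis gives $36\kappa^3\theta\leq1$.

Suppose that $\|E_m\|\leq2\theta\|\psi\|$, as holds for $m=1$. By \eqref{eq:rec}, the doubling step leaves a relative error of at most $4\kappa\theta+4\kappa\theta^2+\theta\leq6\kappa\theta$. The repeated update has no missing block $T$, so it maps the error $E$ to $[F-EAE]_{2m}$. The relative error is then at most $\theta+36\kappa^3\theta^2\leq2\theta$, which completes the induction.
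\end{proof}

\section{The elimination example}\label{app:gj}

This appendix proves Theorem~\ref{thm:gj}.

\begin{proof}
Let $\Lambda$ be the largest power of two not exceeding $(K/3)^{N-1}/8$, and put $t=\min(K,u\Lambda/2)$. Take
\[
A=\begin{pmatrix}1+Kx&2+Kx\\2+Kx&3+Kx\end{pmatrix}
-tx^{N-1}\begin{pmatrix}9&15\\15&25\end{pmatrix}.
\]
The first matrix has determinant $-1$, and the last one is $A(0)\one\one\tp A(0)$. Hence
\[
\psi=\begin{pmatrix}-3-Kx&2+Kx\\2+Kx&-1-Kx\end{pmatrix}+tx^{N-1}\one\one\tp.
\]
It follows that $\|A\|\leq37K$, $\|\psi\|\leq5K$ and $\kappa(A)\leq200K^2$.

Every possible first pivot has the form $f=a+Kx-bx^{N-1}$, with $a\in\{1,2,3\}$ and $0<b\leq25K$. Put $R=K/a\geq8/3$ and $g=[1/f]_N$. Then
\[
g=\frac1a\sum_{k<N}(-Rx)^k+\frac b{a^2}x^{N-1},\qquad
\|[g]_m\|\leq2R^{m-1},\qquad |g(N-1)|\geq\frac{R^{N-1}}4.
\]
In the scalar Newton iteration for $f$, we have $[fT_m]_{2m}=(-Rx)^m$, with the additional term $(b/a)x^{N-1}$ when $2m=N$. Thus $\|[fT_m]_{2m}\|\leq2R^m$. Also $\|f\|\leq81R$.

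Set $\varepsilon_m=\|E_m\|/R^{m-1}$. As long as $81\varepsilon_m\leq1$, equations \eqref{eq:F} and \eqref{eq:rec} give
\[
\varepsilon_{2m}\leq4\varepsilon_m+81\varepsilon_m^2+Cum^2\leq5\varepsilon_m+Cum^2.
\]
Since $\varepsilon_1\leq Cu$ and $uN^3\leq c$, induction yields $\varepsilon_N\leq CuN^3$.

Normalization of the pivot row places a computed copy $\widetilde g$ of $g$ in the right block. Allowing by \eqref{eq:product} for an FFT multiplication by $1$, we have $\|\widetilde g-g\|\leq R^{N-1}/8$. Therefore $|\operatorname{Re}\widetilde g(N-1)|\geq\Lambda$.

This entry is changed once more, when the second pivot column is eliminated. One entry of the output is therefore $\fl(\widetilde g-h)$ for some stored series $h$. By Lemma~\ref{lem:grid}(a), the real part of its coefficient of degree $N-1$ lies in $u\Lambda\mathbb Z$. The exact coefficient is $t\in(0,u\Lambda/2]$, so the error is at least $t$. Hence $\err\geq t/(5K)$, and $\Lambda>(K/3)^{N-1}/16$ gives the stated bound.

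For the last assertion, take $p=\lfloor(N-2)\log_2(K/3)-7\rfloor$. For large $N$ this satisfies $uN^3\leq c$, and the bound gives $\err\geq1/5$.
\end{proof}

\section{Error bounds for Markov renewal kernels}\label{app:markov}

We conclude with Theorem~\ref{thm:markov}.

\begin{proof}
Under \eqref{eq:kernel}, $\psi=[\sum_{j\geq0}q^j]_N\geq I$. For $m\leq N$ and $r=1-1/(2m)$,
\[
\sum_kr^kq(k)\one\leq\Bigl(\frac34(1-r)+r+\frac1{16N}\Bigr)\one
\leq\Bigl(1-\frac1{16m}\Bigr)\one.
\]
The Neumann series and $r^m\geq1/2$ give $\sum_{k<m}\psi(k)\one\leq32m\one$. Thus
\begin{equation}\label{eq:mass}
\|[\psi]_m\|\leq Cm,\qquad \|A\|\leq C,\qquad \|\psi\|\geq1.
\end{equation}

(a) The series $\rho_L=[AT_m]_{2m}=[I-A[\psi]_m]_{2m}$ vanishes below degree $m$. In degrees $m,\ldots,2m-1$ it agrees with $q[\psi]_m$, so $\rho_L\geq0$. Likewise $\rho_R=[T_mA]_{2m}\geq0$. Moreover,
\[
[\psi\rho_L]_{2m}=[\rho_R\psi]_{2m}=T_m\leq\psi.
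\]
Consequently, for every nonnegative polynomial $\Theta$,
\[
|E|\leq[\psi\Theta\psi]_m\quad\Longrightarrow\quad
|\cL_mE|\leq2[\psi\Theta\psi]_{2m}.
\]
Define $\Theta_1=|E_1|$ and $\Theta_{2m}=2\Theta_m+|S_m|$. Since $\psi\geq I$, recurrence \eqref{eq:rec} gives $|E_m|\leq[\psi\Theta_m\psi]_m$ for every $m$.

Let $\theta_m=\one\tp\mj{\Theta_m}\one$. By \eqref{eq:mass}, $\|E_m\|\leq Cm^2\theta_m$. As long as $m^4\theta_m\leq c$, we have $\|B_m\|\leq Cm$, and hence
\[
\theta_{2m}\leq2\theta_m+Cum^4+Cm^4\theta_m^2\leq3\theta_m+Cum^4.
\]
Starting from $\theta_1\leq Cu$, induction gives $\theta_m\leq Cum^4$ when $uN^8\leq c$. Therefore $\|E_N\|\leq CuN^6$.

(b) Suppose that the pivots indexed by $U$ have been used, and let $V$ be the complementary set. In exact arithmetic, the nontrivial blocks of the augmented matrix are, up to sign and modulo $x^N$,
\[
A_{UU}^{-1},\qquad A_{UU}^{-1}A_{UV},\qquad A_{VU}A_{UU}^{-1},\qquad
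A_{VV}-A_{VU}A_{UU}^{-1}A_{UV}.
\]
Every principal submatrix of $A$ satisfies \eqref{eq:kernel}. By \eqref{eq:mass}, all these blocks have norm at most $CN$.

The next pivot, with index $i\in V$, is $1-f$, where
\[
f=q_{ii}+q_{iU}(I-q_{UU})^{-1}q_{Ui}\geq0.
\]
Its inverse is a diagonal entry of the inverse of the principal submatrix on $U\cup\{i\}$. It therefore dominates the series $1$, and its first $m$ coefficients have sum at most $Cm$. These are the properties used in (a), except that now $\|1-f\|\leq CN$.

Suppose that the stored pivot has error at most $\delta$ in norm, where $u\leq\delta\leq c$. Measure the Newton errors against $1/(1-f)$, and include the effect of the pivot error in $F_m$. This adds at most $\delta\|B_m\|^2$ to its norm, and the starting error is at most $C\delta$. The recurrence in (a) becomes
\[
\theta_{2m}\leq2\theta_m+C\delta Nm^4+CNm^4\theta_m^2.
\]
If $\delta N^{10}\leq c$, it gives $\theta_m\leq C\delta Nm^4$. The computed inverse of the pivot then has error at most $C\delta N^7$.

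By \eqref{eq:product}, each product or subtraction in the elimination also turns operand errors of at most $\delta$ into an error of at most $C\delta N^7$. The number of operations on series depends only on $s$. Iterating these estimates from $\delta=u$ proves (b).
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bui(2026)]{Bui2026}
H.~D. Bui. Faster stable numerical polynomial multiplication. arXiv:2610.00387, 2026.

\bibitem[\c{C}inlar(1975)]{Cinlar1975}
E.~\c{C}inlar. \emph{Introduction to Stochastic Processes}. Prentice-Hall, 1975.

\bibitem[Commenges and Monsion(1984)]{CommengesMonsion1984}
D.~Commenges and M.~Monsion. Fast inversion of triangular Toeplitz matrices. \emph{IEEE Trans. Automat. Control}, 29:250--251, 1984.

\bibitem[Demmel et~al.(2007)]{DDH2007}
J.~Demmel, I.~Dumitriu and O.~Holtz. Fast linear algebra is stable. \emph{Numer. Math.}, 108:59--91, 2007.

\bibitem[Higham(1995)]{Higham1995}
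N.~J. Higham. Stability of parallel triangular system solvers. \emph{SIAM J. Sci. Comput.}, 16:400--413, 1995.

\bibitem[Higham(2002)]{Higham2002}
N.~J. Higham. \emph{Accuracy and Stability of Numerical Algorithms}, second edition. SIAM, 2002.

\bibitem[van~der Hoeven(2008)]{Hoeven2008}
J.~van~der Hoeven. Making fast multiplication of polynomials numerically stable. Technical report, Universit\'e Paris-Sud, 2008.

\bibitem[Kordalis and Trevezas(2026)]{KT2026}
L.~Kordalis and S.~Trevezas. Algebraic and FFT-based methods for discrete-time matrix convolutions with applications to semi-Markov models. arXiv:2605.30379, 2026.

\bibitem[Kung(1974)]{Kung1974}
H.~T. Kung. On computing reciprocals of power series. \emph{Numer. Math.}, 22:341--348, 1974.

\bibitem[Navarrete and Viswanath(2016)]{NavarreteViswanath2016}
R.~Navarrete and D.~Viswanath. Accuracy and stability of inversion of power series. \emph{IMA J. Numer. Anal.}, 36:421--436, 2016.

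\bibitem[Pan and Tsigaridas(2014)]{PanTsigaridas2014}
V.~Y. Pan and E.~P. Tsigaridas. Nearly optimal computations with structured matrices. arXiv:1404.4768, 2014.

\bibitem[Sieveking(1972)]{Sieveking1972}
M.~Sieveking. An algorithm for division of powerseries. \emph{Computing}, 10:153--156, 1972.

\bibitem[Sobczyk et~al.(2026)]{Sobczyk2026}
A.~Sobczyk, G.~Gottardo, C.~K. Matzoros, M.~De~Vita, F.~Skogh, A.~Zouzias and J.~Zhuang. Fast and stable triangular inversion for delta-rule linear transformers. arXiv:2605.21325, 2026.

\end{thebibliography}
\end{document}
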